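\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Sp}{S_+}
\newcommand{\Sm}{S_-}
\newcommand{\err}{\mathrm{err}}
\newcommand{\best}{\mathrm{err}^*}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Classification Protocols with Near-Minimal Disclosure\\ on Non-Realizable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In e-discovery, a sender must show that the responsive documents have been handed over while revealing few of the others. Dong, Hartline and Vijayaraghavan gave a truthful and efficient protocol whose disclosure is minimal on every linearly separable data set, and asked about the non-realizable case. We give a protocol for every hypothesis class and every labeling. With probability $1-\delta$ it delivers every responsive document that is accepted by some classifier with at most $k$ errors. It is truthful, and it is efficient given a weighted empirical risk minimizer. On every instance, its expected disclosure is at most $\ln(1/\delta)$ times that of the best protocol that never fails. This factor cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For linear classifiers we also give a deterministic truthful protocol that runs in polynomial time for each fixed $k$ and is minimal up to an additive term independent of the number of documents. At $k=0$ it recovers the earlier theorem.
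\end{abstract}

\section{Introduction}

This paper studies document production in litigation when no available classifier labels the documents perfectly. A defendant, Alice, owes a plaintiff, Bob, the documents that respond to his request (the positive points). She would like to keep the others (the negative points) private. Bob does not trust her labels, so he has to inspect some documents that she calls negative. A third party, Trent, holds all the documents and decides which ones Bob inspects. Trent can compute but cannot judge responsiveness. Disputed labels go to the court.

\citet{DHV22} introduced this model. Their main theorem says that, if a hyperplane separates the positive points from the negative points, then their \emph{critical points protocol} has four properties:
\begin{enumerate}
\item (Correct) Every positive point reaches Bob, whatever Alice does.
\item (Minimal) On each data set, no correct protocol reveals fewer negative points.
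\item (Computationally Efficient) The protocol takes polynomial time.
\item (Truthful) Alice cannot lower her disclosure by misreporting.
\end{enumerate}
They left the non-realizable setting open, and suggested that efficiency might be retained there given a single-party learning algorithm. We carry this out, for linear classifiers and for every other class.

Correctness has to be adapted first. If the best classifier may make even one error, any point might be a positive outlier, and finding every positive point can require reading everything. We therefore fix an \emph{error budget} $k$ and ask that Bob receive each positive point that is accepted by \emph{some} classifier with at most $k$ errors. For $k=0$ this is the original requirement. If the best classifier makes $e\le k$ errors, it implies that Bob misses at most $e$ positive points.

Our \emph{weighted points protocol} proceeds as follows:
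\begin{enumerate}
\item Alice reports a set of positive points to Trent.
\item Trent puts weights on the other points, so that every set that would violate correctness if she had hidden it has weight at least one.
\item Trent sends Bob the reported points and a random sample governed by the weights.
\item If a label contradicts the report, Trent sends Bob everything.
\end{enumerate}
Our main result, Theorem~\ref{thm:main}, is that this protocol is correct with probability $1-\delta$, efficient given a learning oracle, and exactly truthful in expectation. On every data set its expected disclosure is within a factor $\ln(1/\delta)$ of the best zero-error protocol, even one that is designed for that data set and has unlimited computation. It is also within a factor $O((1+\frac{k}{s+1})\ln\frac1\delta)$ of every randomized protocol that is correct with probability $1/2$ for budget $k+s$, simultaneously for all $s\ge0$. The first factor is the best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The second is the best possible, up to a constant, with polynomially many oracle calls when $k/(s+1)$ is large. (See Section~\ref{sec:minimal}.)

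Truthfulness needs a new argument here. In the realizable setting Bob gets every positive point whatever Alice reports. With outliers, Alice can hide a point at little or no risk, and this changes the weights on all the other points. We choose the sampling rule so that the risk always offsets the gain.

For linear classifiers in $\R^n$ we can do without both randomness and the oracle. Theorem~\ref{thm:linear} gives a correct and truthful protocol, polynomial for each fixed $k$, that reveals at most $2(n+2)^{k+1}$ more negative points than the optimum. Moreover, each negative point it reveals must be revealed by every correct protocol with budget $k+e$. The case $k=0$ is the main theorem of \citet{DHV22}. Exact minimality is NP-hard already for $k=1$. (See Section~\ref{sec:linear}.)

We also show that the weighted points protocol leads to the same trained classifier as single-party empirical risk minimization (Section~\ref{sec:ml}), and give a variant that needs no error budget (Section~\ref{sec:unknown}).

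\paragraph{Related Work.}
\citet{DHSV24} treat non-realizable data with a randomized protocol whose loss in recall is governed by the error of the best classifier. Their analysis is for one-dimensional data. The closest work is that of \citet{BS25}, who give deterministic protocols for arbitrary classes, with or without an error budget. They bound disclosure by the (robust) Leave-One-Out dimension, a worst-case parameter of the class. Our benchmark is the optimum for the labeling at hand. It never exceeds that dimension, and it can equal $1$ when their protocol reveals all points but one (Section~\ref{sec:minimal}). Both papers also accommodate honest mistakes by Alice, which we do not. \citet{SSS13} study active learning in which only negative labels are costly, with no reporting party.

Several of our tools are known. The link between randomized verification and fractional hitting sets comes from randomized certificate complexity \citep{Aar08,Tal13,GSS16}. That link alone gives neither efficiency nor truthfulness. Capping weights at a threshold to account for $k$ adversarial deletions follows \citet{BS03}. Obtaining truthfulness by making the expected outcome an exact function of an optimal fractional solution is in the spirit of \citet{LS11}, although our protocol has no payments. For linear classifiers we branch on small infeasible subsystems, as is common in optimization with few violated constraints \citep{Mat95}.

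\section{Weighted Points Protocol: Definitions, Protocol and Guarantees}
\label{sec:wpp}

The data set is $S=\Sp\sqcup\Sm$, with $|S|=m$. Trent knows $S$ but not the labels. We identify a classifier with the set of points it labels positive, so a hypothesis class is a nonempty family $\cH\subseteq 2^S$. Labelings are identified with sets in the same way. For $A\subseteq S$ let
\[
\err_A(h)=|h\sd A|,\qquad \best(A)=\min_{h\in\cH}\err_A(h).
\]
For a vector $p$ we write $p(X)=\sum_{x\in X}p_x$. A \emph{learning oracle} takes a labeling of $S$ and nonnegative rational weights, and returns a classifier in $\cH$ whose errors have least total weight.

A protocol may be randomized and interactive. It learns the true label of a point by disclosing that point to Bob. Apart from this it sees only Alice's messages. We write $D$ for the set eventually disclosed. Alice's \emph{cost} is $\E|D\cap\Sm|$. A protocol is \emph{direct} if her only message is a report $A\subseteq S$ of the positive points.

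\begin{definition}
Let $k\ge0$ be an integer and $\delta\in[0,1)$.
\begin{enumerate}
\item A protocol is \emph{$(k,\delta)$-correct} if, for every $\Sp$ and every strategy of Alice, with probability at least $1-\delta$ the set $D$ contains
\[
R_k(\Sp)=\bigcup\{h\cap\Sp : h\in\cH,\ \err_{\Sp}(h)\le k\}.
\]
\item $\OPT_{k,\delta}(\Sp)$ is the infimum of the cost on $\Sp$ over all $(k,\delta)$-correct protocols and all strategies of Alice.
\item A direct protocol is \emph{truthful} on $\Sp$ if no report has lower cost than $A=\Sp$.
\end{enumerate}
\end{definition}

The sets that Alice must not be able to hide are the following.

\begin{definition}
A nonempty $X\subseteq S\setminus A$ is a \emph{$k$-block} of $A$ if some $h\in\cH$ has $X\subseteq h$ and $\err_{A\cup X}(h)\le k$. A point is \emph{$k$-critical} if it forms a $k$-block by itself. The set of these points is
\[
\cC_k(A)=\{x\in S\setminus A:\ \exists h\in\cH,\ x\in h,\ \err_A(h)\le k+1\}.
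\]
\end{definition}

For linear classifiers, $\cC_0(A)$ is the set of critical points of \citet{DHV22}. Trent would like a lightest weighting under which every block has weight at least one. He uses a stronger condition that the oracle can check.

\begin{definition}
A \emph{certificate} for $A$ is a pair $(p,\lambda)$ with $p\in\R_{\ge0}^{S\setminus A}$ and $\lambda\ge0$, such that each $h\in\cH$ satisfies at least one of
\begin{gather}
p_x\ge1\quad\text{for all }x\in h\setminus A,\label{eq:sure}\\
\lambda\,|A\setminus h|+\sum_{x\in h\setminus A}\min\{\lambda,p_x\}\ \ge\ \lambda k+1.\label{eq:heavy}
\end{gather}
Its \emph{weight} is $p(S\setminus A)$, and $V(A)$ is the least weight of a certificate.
\end{definition}

Lemma~\ref{lem:compute} shows that the least weight is attained. Taking $p\equiv1$ shows that $V(A)\le|S\setminus A|$. The protocol is Algorithm~\ref{alg:wpp}. Its parameters are $k\le m$ and a rational $t>0$, and we put $\delta=e^{-t}$.

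\begin{algorithm}[ht]
\caption{Weighted Points Protocol (WPP)}\label{alg:wpp}
\begin{algorithmic}[1]
\State Alice reports $A\subseteq S$. Let $M=|S\setminus A|$.
\State Trent computes a certificate $(p,\lambda)$ for $A$ of weight $V=V(A)$.
\State He sets $\tau=\min\{t,\,M/V-1\}$, or $\tau=t$ if $V=0$.
\State For $x\notin A$ he sets $u_x=\beta\max\{0,1-\tau p_x\}$, where $\beta\in(0,1]$ makes $u(S\setminus A)=M-\tau V$.
\State With probability $1-e^{\tau-t}$ he discloses $S$ and stops.
\State Otherwise he withholds each $x\notin A$ independently with probability $u_x$, and discloses all other points, including $A$.
\State If the label of a disclosed point contradicts the report, he discloses $S$.
\end{algorithmic}
\end{algorithm}

Note that $0\le\tau\le t$. If $V=0$ we take $\beta=1$. If $V>0$, then $\beta$ exists because $\sum_x\max\{0,1-\tau p_x\}\ge M-\tau V\ge V>0$. The factor $\beta$ and the coin in Step 5 serve only to make the protocol truthful. The coin has no effect when $(t+1)V\le M$.

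\begin{theorem}\label{thm:main}
For every class $\cH$, the weighted points protocol has the following properties.
\begin{enumerate}
\item (Correct) It is $(k,\delta)$-correct.
\item (Near-Minimal) For every $\Sp$, the cost of a truthful report is at most
\[
\ln(1/\delta)\cdot\OPT_{k,0}(\Sp).
\]
For every integer $s\ge0$ and every $\gamma\in[0,1)$, it is also at most
\[
\frac{\ln(1/\delta)}{1-\gamma}\Big(1+\frac{k}{s+1}\Big)\OPT_{k+s,\gamma}(\Sp).
\]
\item (Computationally Efficient) It makes $\mathrm{poly}(m)$ calls to the learning oracle and runs in expected polynomial time. The polynomials do not depend on $k$ or $\cH$.
\item (Truthful) It is truthful on every $\Sp$.
\end{enumerate}
\end{theorem}

No assumption on $\Sp$ is made. With $s=k$, the second bound says that the protocol is within a constant factor of every randomized protocol with twice the budget, for constant failure probabilities.

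\begin{proof}
We use four claims.
\begin{enumerate}
\item \emph{If $(p,\lambda)$ is a certificate for $A$, and $X\subseteq S\setminus A$ meets some $h\in\cH$ with $\err_{A\cup X}(h)\le k$, then $p(X)\ge1$.}

This is immediate if $h$ satisfies \eqref{eq:sure}. Suppose it satisfies \eqref{eq:heavy}. The points of $A\setminus h$ and of $h\setminus(A\cup X)$ are errors of $h$ for the labeling $A\cup X$, so they contribute at most $\lambda k$ to the left side. The points of $h\cap X$ therefore contribute at least $1$.

\item \emph{A certificate of least weight can be found in polynomial time with the oracle.} This is Lemma~\ref{lem:compute}.

\item \emph{No report withholds more negative points in expectation than the true one.} This is Proposition~\ref{prop:truth}.

\item \emph{$V(\Sp)$ is at most $\OPT_{k,0}(\Sp)$, and at most $\frac{1}{1-\gamma}(1+\frac{k}{s+1})\OPT_{k+s,\gamma}(\Sp)$.} This is Proposition~\ref{prop:compare}.
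\end{enumerate}

For correctness, a report $A\not\subseteq\Sp$ always leads to $D=S$. So let $A\subseteq\Sp$ and $X=\Sp\setminus A$. If $X$ misses $R_k(\Sp)$, then $R_k(\Sp)\subseteq A\subseteq D$. Otherwise $p(X)\ge1$ by the first claim. Since $u_x\le e^{-\tau p_x}$,
\begin{equation}\label{eq:caught}
\Pr[D\ne S]\le e^{\tau-t}\prod_{x\in X}u_x\le e^{\tau-t}e^{-\tau}=\delta .
\end{equation}

Under a truthful report, the expected number of negative points withheld is
\begin{equation}\label{eq:withheld}
e^{\tau-t}(M-\tau V)=\max_{\theta\in(-\infty,t]}e^{\theta-t}(M-\theta V).
\end{equation}
The equality holds because the derivative in $\theta$ has the sign of $M-V-\theta V$. Taking $\theta=t$ shows that the cost is at most $tV(\Sp)$, and the fourth claim gives part 2.

The second claim gives part 3. Indeed, $\tau$ and $u$ are rational, and the coin can be tossed exactly in expected polynomial time by comparing random bits with successive approximations of $e^{\tau-t}$. The third claim is part 4.
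\end{proof}

We prove the second claim now and the other two in the following subsections.

\begin{lemma}\label{lem:truncate}
If $(p,\lambda)$ is a certificate, then so is the pair obtained by capping $\lambda$ and all $p_x$ at $1$.
\end{lemma}

\begin{proof}
Capping preserves \eqref{eq:sure}. If $\lambda\le1$, it does not change \eqref{eq:heavy}. Let $\lambda>1$ and let $h$ satisfy \eqref{eq:heavy}. Put $j=|A\setminus h|+|\{x\in h\setminus A:p_x\ge1\}|$, and let $\rho$ be the weight of the remaining points of $h\setminus A$. We need $j+\rho\ge k+1$, which is clear if $j>k$. If $j\le k$, then \eqref{eq:heavy} gives $\rho\ge\lambda(k-j)+1\ge k-j+1$.
\end{proof}

\begin{fact}[\citealp{GLS88}, Chapter 6]\label{fact:gls}
Given a separation oracle for a polytope defined by inequalities of polynomial encoding length, one can find an exact optimizer of a linear function over it, or show that it is empty, in polynomial time.
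\end{fact}

\begin{lemma}\label{lem:compute}
A certificate of least weight exists and can be computed in polynomial time with the learning oracle.
\end{lemma}

\begin{proof}
Given weights in $[0,1]$ and $x\notin A$, one oracle call minimizes the weighted error for $A$ among the classifiers that contain $x$, or shows that there are none. To do this, relabel $x$ as positive and give it weight $m+1$. In particular we can compute $d(x)=\min\{\err_A(h):x\in h\in\cH\}$, where $\min\emptyset=\infty$.

For $\ell=0,\dots,m$ let $Z_\ell=\{x\notin A:d(x)\le\ell\}$. Consider the linear program that minimizes $p(S\setminus A)$ over $p,w\in[0,1]^{S\setminus A}$ and $\lambda\in[0,1]$, subject to
\begin{align*}
&p_x=1\quad(x\in Z_\ell),\qquad w_x\le p_x,\quad w_x\le\lambda\quad(x\notin A),\\
&\lambda|A\setminus h|+w(h\setminus A)\ge\lambda k+1\qquad(h\in\cH,\ h\not\subseteq A\cup Z_\ell).
\end{align*}
The left side of the last constraint is a weighted error. These constraints can thus be separated with one call for each $x\notin A\cup Z_\ell$, and Fact~\ref{fact:gls} applies. Every feasible solution gives a certificate $(p,\lambda)$.

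Conversely, take any certificate. By Lemma~\ref{lem:truncate} we may assume that its entries are at most $1$. The set $\{x:d(x)\le m,\ \lambda d(x)<\lambda k+1\}$ equals $Z_\ell$ for some $\ell$. The left side of \eqref{eq:heavy} is at most $\lambda\,\err_A(h)$, with equality when \eqref{eq:sure} holds. If $x\in Z_\ell$, a classifier attaining $d(x)$ therefore violates \eqref{eq:heavy}, which forces $p_x=1$. If $h\not\subseteq A\cup Z_\ell$, then $\lambda\,\err_A(h)\ge\lambda k+1$, so \eqref{eq:sure} implies \eqref{eq:heavy} and $h$ satisfies \eqref{eq:heavy} in either case. Hence $w_x=\min\{\lambda,p_x\}$ completes a feasible solution of program $\ell$. The best solution among the $m+1$ programs is a certificate of least weight.
\end{proof}

\subsection{Truthful Protocols}
\label{sec:truth}

A lie can make the certificate much lighter only if the hidden points carry substantial weight.

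\begin{lemma}\label{lem:lie}
Let $A\subseteq S$.
\begin{enumerate}
\item[(a)] Either $V(A)=0$ or $V(A)\ge1$.
\item[(b)] If $(p,\lambda)$ is a certificate for $A$, $X\subseteq S\setminus A$ and $\eta=p(X)$, then
\[
p(S\setminus A)\ge\eta+(1-\eta)V(A\cup X).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $A$ has a $k$-block, then $V(A)\ge1$ by the first claim in the proof of Theorem~\ref{thm:main}. Otherwise each $h\not\subseteq A$ has $|A\setminus h|\ge k+1$, because $h\setminus A$ is not a block. Then $p=0$, $\lambda=1$ is a certificate.

(b) Let $A'=A\cup X$. We must show $p(S\setminus A')\ge(1-\eta)V(A')$, and may assume $\eta<1$. Divide $\lambda$ and the restriction of $p$ to $S\setminus A'$ by $1-\eta$. We check that this gives a certificate for $A'$. Condition \eqref{eq:sure} is preserved. If $h$ satisfies \eqref{eq:heavy} for $A$, then
\[
\lambda|A'\setminus h|+\sum_{x\in h\setminus A'}\min\{\lambda,p_x\}\ge\lambda k+1-\eta .
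\]
Dividing by $1-\eta$ gives \eqref{eq:heavy} for $A'$ and the new pair.
\end{proof}

The next proof shows that a lie is never better for Alice than replacing $\tau$ by some other value $\theta\le t$ in the left side of \eqref{eq:withheld}. Trent has already chosen the value that is best for her.

\begin{proposition}\label{prop:truth}
The report $\Sp$ maximizes the expected number of negative points withheld.
\end{proposition}

\begin{proof}
Let $M^*=|\Sm|$ and $V^*=V(\Sp)$. If $V^*=0$, the true report withholds all of $\Sm$. By Lemma~\ref{lem:lie}(a) we may thus assume $V^*\ge1$.

A report that contains a negative point withholds nothing. Consider a report $A=\Sp\setminus X$ with $X\subseteq\Sp$, and let $p,\tau,u$ be computed from it. If $u_x=0$ for some $x\in X$, again nothing is withheld. Otherwise put
\[
\eta=p(X),\qquad \sigma=-\sum_{x\in X}\ln u_x .
\]
By independence, the expected number of negative points withheld is $e^{\tau-t}e^{-\sigma}u(\Sm)$.

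From $u_x\le e^{-\tau p_x}$ we get $\sigma\ge\tau\eta$. From $u_x\ge1+\ln u_x$ we get $u(X)\ge|X|-\sigma$. Step 4 and Lemma~\ref{lem:lie}(b) now give
\begin{align*}
u(\Sm)&=M^*+|X|-\tau V(A)-u(X)\\
&\le M^*+(\sigma-\tau\eta)-\tau(1-\eta)V^*\\
&\le M^*+(\sigma-\tau\eta)V^*-\tau(1-\eta)V^*\\
&=M^*-(\tau-\sigma)V^*.
\end{align*}
With $\theta=\tau-\sigma\le t$, the report withholds at most $e^{\theta-t}(M^*-\theta V^*)$ negative points in expectation. By \eqref{eq:withheld}, the true report withholds at least this many.
\end{proof}

\subsection{Minimal Protocols}
\label{sec:minimal}

We first compare $V$ with the cost of arbitrary protocols, and then show that the factors in Theorem~\ref{thm:main} are needed. The starting point extends the indistinguishability argument of \citet{DHV22} from critical points to blocks.

\begin{lemma}\label{lem:block}
Run a $(k,\delta)$-correct protocol on $\Sp$ with any strategy of Alice. For each $k$-block $X$ of $\Sp$, we have $\Pr[D\cap X\ne\emptyset]\ge1-\delta$.
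\end{lemma}

\begin{proof}
Alice can follow the same rule for sending messages when the true labeling is $\Sp\cup X$. With the same coins, the two runs agree until a point of $X$ is disclosed. So this event has the same probability in both. In the second run the probability is at least $1-\delta$, because $X\subseteq R_k(\Sp\cup X)$.
\end{proof}

\begin{proposition}\label{prop:compare}
$V(\Sp)\le\OPT_{k,0}(\Sp)$, and $V(\Sp)\le\frac{1}{1-\gamma}\big(1+\frac{k}{s+1}\big)\OPT_{k+s,\gamma}(\Sp)$.
\end{proposition}

\begin{proof}
Write $A=\Sp$. In a $(k,0)$-correct protocol, $D$ almost surely meets every $k$-block. For such a $D$, let $p$ be the indicator of $D\setminus A$ and let $\lambda=1$. If $h$ violates \eqref{eq:sure}, then $X=h\setminus(A\cup D)$ is nonempty and is not a block. Hence $\err_{A\cup X}(h)\ge k+1$, which is \eqref{eq:heavy}. So $V(A)\le|D\setminus A|$ almost surely.

For a $(k+s,\gamma)$-correct protocol, put
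\[
\lambda=\frac1{s+1},\qquad p_x=\frac{\lambda k+1}{1-\gamma}\Pr[x\in D].
\]
It suffices to show that this is a certificate. By Lemma~\ref{lem:block}, every $(k+s)$-block has weight at least $\lambda k+1=\lambda(k+s+1)$. Fix $h$ and let $X=\{x\in h\setminus A:p_x<\lambda\}$. The left side of \eqref{eq:heavy} equals $\lambda\,\err_{A\cup X}(h)+p(X)$, so \eqref{eq:heavy} holds if $\err_{A\cup X}(h)>k+s$. Suppose $\err_{A\cup X}(h)\le k+s$. If $X\ne\emptyset$, then $X$ is a $(k+s)$-block and \eqref{eq:heavy} holds again. If $X=\emptyset$, then each point of $h\setminus A$ is a $(k+s)$-block by itself, and \eqref{eq:sure} holds.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

We remark that $\OPT_{k,0}(\Sp)$ is the least size of a set $B\subseteq\Sm$ that meets every $k$-block. Lemma~\ref{lem:block} gives one inequality. For the other, disclose the fixed set $\Sp\cup B$, and disclose $S$ if any label is unexpected. This fails only on a labeling $\Sp\cup Y$ with $Y\subseteq\Sm\setminus B$ for which some $h$ with at most $k$ errors meets $Y$. But then $h\cap Y$ would be a block missed by $B$.

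In a smallest such $B$, each $x$ is the only point of $B$ in some block, so $x$ lies in a classifier that contains at most $k+1$ points of $B$. The robust Leave-One-Out dimension of \citet{BS25} is the largest size of a set with this property, so it is at least $\OPT_{k,0}(\Sp)$. The gap can be large. Let $k=0$ and $\Sp=\emptyset$, and let $\cH$ consist of $\emptyset$ and the pairs $\{x_1,x_i\}$ for $2\le i\le m$. Their elimination procedure discards $x_1$ and then discloses the other $m-1$ points. The optimum is $1$, so our cost is at most $\ln(1/\delta)$.

\begin{fact}[\citealp{DS14}]\label{fact:cover}
For every $\varepsilon>0$ it is NP-hard to approximate set cover with $N$ elements within a factor $(1-\varepsilon)\ln N$. Equivalently, the same holds for finding a smallest set that meets each of $N$ given sets.
\end{fact}

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1)$ and $\alpha<\ln(1/\delta)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time direct protocol is $(0,\delta)$-correct and always has truthful cost at most $\alpha\cdot\OPT_{0,0}(\Sp)$. This holds even if $\cH$ is given as a list.
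\end{theorem}

\begin{proof}
Let $X_1,\dots,X_N\subseteq S$ be nonempty sets whose smallest hitting set has size $\nu$. Take $\cH=\{\emptyset,X_1,\dots,X_N\}$ and $\Sp=\emptyset$. The $0$-blocks are the sets $X_i$, so $\OPT_{0,0}(\Sp)=\nu$. Run the protocol independently $\lceil\ln N/\ln(1/\delta)\rceil$ times and take the union of the disclosed sets. By Lemma~\ref{lem:block}, each $X_i$ is missed with probability at most $1/N$. Adding a point from each missed set gives a hitting set of expected size at most
\[
\alpha\nu\Big(\frac{\ln N}{\ln(1/\delta)}+1\Big)+1 .
\]
For some fixed $\varepsilon>0$ and all large $N$, this is at most $(1-2\varepsilon)\nu\ln N$. By Markov's inequality, the size is at most $(1-\varepsilon)\nu\ln N$ with probability at least $\varepsilon$. Repeat, keep the smallest set, and apply Fact~\ref{fact:cover}.
\end{proof}

The next bound is unconditional. It uses the standard device of planting a classifier that the oracle is unlikely to return; see \citet{DP26} for a recent example.

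\begin{theorem}\label{thm:oracle}
Fix $\delta\in(0,1)$ and integers $c\ge1$, $s\ge0$ and $k$ with $k+s+1\ge4(s+c+1)$. Consider a direct protocol that accesses $\cH$ only through at most $m^c$ oracle calls, and is $(k,\delta)$-correct for every class and every learning oracle for it. There is an instance with $\Sp\in\cH$ and $\OPT_{k+s,1/2}(\Sp)\le2$ on which its truthful cost is at least
\[
\frac{\ln(1/\delta)}{8(c+1)}\Big(1+\frac{k}{s+1}\Big).
\]
\end{theorem}

\begin{proof}
Let $K=k+s$ and $\rho=2(s+c+1)/(K+1)\le1/2$. Let $|\Sp|=|\Sm|=2N$, where $N\to\infty$. Describe a classifier $h$ by its error set $E=h\sd\Sp$. The class $\cH_0$ consists of $E=\emptyset$, all $E$ with $|E\cap\Sp|\ge K+1$, and all $E$ with $|E\cap\Sm|\ge N$.

Every $K$-block of $\Sp$ in $\cH_0$ has at least $N-K$ points. Disclose $\Sp$ and two independent uniform points of $\Sm$, and disclose $S$ if a label is unexpected. This protocol misses a given block with probability at most $(\frac{N+K}{2N})^2\le\frac12$. Hence $\OPT_{K,1/2}(\Sp)\le2$.

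Let $F$ be a uniform $k$-subset of $\Sp$, and let $X$ contain each point of $\Sm$ independently with probability $\rho$. Form $\cH_1$ by adding the classifier with error set $F\cup X$. If $X\neq\emptyset$, it is a $k$-block in $\cH_1$. Fix an oracle for $\cH_0$. Let the oracle for $\cH_1$ give the same answer unless the added classifier is strictly better.

We claim that a fixed call has different answers with probability $O(N^{-c-1})$. Up to an additive constant, the call minimizes $a(E)$ for some $a\in\R^S$. Let $a^+_x=\max\{a_x,0\}$ and $G=\{x:a_x<0\}$. Let $P$ consist of $K+1$ points of $\Sp$ with the least values of $a^+$, and let $Q$ consist of $N$ such points of $\Sm$. Put $\mu=\min\{a^+(P),a^+(Q)\}$. Both $P\cup G$ and $Q\cup G$ are error sets in $\cH_0$, so the optimum over $\cH_0$ is at most $a(G)+\mu$. On the other hand,
\[
a(F\cup X)\ \ge\ a(G)+a^+(F\cup X)\ \ge\ a(G)+\mu\Big(\frac{|F\setminus P|}{K+1}+\frac{|X\setminus Q|}{N}\Big).
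\]
A union bound gives $|F\cap P|\le c$ with probability $1-O(N^{-c-1})$. A Chernoff bound gives $|X\setminus Q|\ge\rho N/2$ with probability $1-e^{-\Omega(N)}$. When both hold, the bracket is at least $\frac{k-c}{K+1}+\frac{s+c+1}{K+1}=1$. This proves the claim.

Let $D$ be the disclosure on $\cH_0$ under the true report. That run is independent of $(F,X)$ and makes at most $(4N)^c$ calls. It therefore agrees with the run on $\cH_1$ with probability $1-o(1)$. By Lemma~\ref{lem:block} for $\cH_1$, Jensen's inequality, and $1-\rho\ge e^{-2\rho}$,
\[
\delta+o(1)\ \ge\ \Pr[D\cap X=\emptyset]\ =\ \E(1-\rho)^{|D\cap\Sm|}\ \ge\ e^{-2\rho\,\E|D\cap\Sm|}.
\]
For large $N$ the cost is thus at least $\ln(1/\delta)/(4\rho)$. The stated bound follows from $s+c+1\le(c+1)(s+1)$.
\end{proof}

\section{Machine Learning Guarantees}
\label{sec:ml}

In technology-assisted review, $S$ is a training sample, and a classifier fitted to it is applied to a much larger collection. A single party would minimize the empirical error on the true labels. After our protocol, Trent can minimize it on the \emph{final labeling}, which is $\Sp$ if $D=S$ and is Alice's report otherwise. The final labeling may omit some positive points, but this does not affect training.

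\begin{theorem}
Suppose $\best(\Sp)\le k$. For every report, with probability at least $1-\delta$, the final labeling and $\Sp$ have the same set of empirical risk minimizers.
\end{theorem}

\begin{proof}
We may assume that the report is $A=\Sp\setminus X$ with $X\subseteq\Sp$. If $X$ meets $R_k(\Sp)$, apply \eqref{eq:caught}. Otherwise every minimizer for $\Sp$ is disjoint from $X$. For all $h$,
\[
\err_A(h)=\err_{\Sp}(h)-|X|+2|h\cap X| .
\]
So $\err_A(h)\ge\best(\Sp)-|X|$, with equality exactly for the minimizers for $\Sp$.
\end{proof}

Under any fixed rule for choosing among minimizers, the multi-party and single-party procedures therefore output the same classifier with probability at least $1-\delta$.

\section{Extensions to Deterministic Protocols and Unknown Error}

\subsection{Linear and Kernel Classifiers}
\label{sec:linear}

Let $S$ consist of $m$ distinct rational points of $\R^n$, and let $\cH$ be the class of linear classifiers (affine halfspaces). Call $B\subseteq S\setminus A$ \emph{sufficient} for $A$ if every $h\in\cH$ that disagrees with $A$ on at most $k$ points of $A\cup B$ is contained in $A\cup B$. Equivalently, $B$ meets every $k$-block of $A$. In particular $B\supseteq\cC_k(A)$. Lemma~\ref{lem:small} below constructs a sufficient set $B(A)$ whenever $\best(A)\le k$, and Algorithm~\ref{alg:linear} uses it.

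\begin{algorithm}[ht]
\caption{Critical Points Protocol with Outliers}\label{alg:linear}
\begin{algorithmic}[1]
\State Alice reports $A$. If $\best(A)>k$, Trent discloses $S$ and stops.
\State The \emph{candidates} for $A$ are the sets $B(A')$ with $A'\subseteq A$, $\best(A')\le k$ and $B(A')\cap A=\emptyset$.
\State Trent discloses $A\cup B$, where $B$ is a smallest candidate.
\State If a disclosed label contradicts the report, he discloses $S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:linear}
Algorithm~\ref{alg:linear} is $(k,0)$-correct, and its running time is $(n+2)^{O(k)}$ times a polynomial in the input length. If $e=\best(\Sp)\le k$, it is truthful on $\Sp$, and the set $B$ of negative points disclosed under the true report satisfies
\[
\cC_k(\Sp)\subseteq B\subseteq\cC_{k+e}(\Sp),\qquad |B|\le|\cC_k(\Sp)|+2(n+2)^{k+1}.
\]
\end{theorem}

By Lemma~\ref{lem:block}, every $(j,0)$-correct protocol discloses $\cC_j(\Sp)$. So the cost is at most $\OPT_{k,0}(\Sp)+2(n+2)^{k+1}$, and also at most $\OPT_{k+e,0}(\Sp)$. On separable data the protocol is exactly minimal for every $k$. With $k=0$ we obtain the four guarantees of \citet{DHV22}.

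The geometry enters through the familiar fact that one halfspace can be moved to another while crossing one point at a time.

\begin{lemma}\label{lem:walk}
Let $A\subseteq T\subseteq S$ and $g,h\in\cH$, with $g\subseteq T$ and $h\not\subseteq T$. If at most $j$ points of $T$ lie in $(g\sd A)\cup(h\sd A)$, then $\cC_j(A)\not\subseteq T$.
\end{lemma}

\begin{proof}
Represent $g$ and $h$ by affine functions $f_0$ and $f_1$ that do not vanish on $S$. For $x\ne y$, the equation $f_1(x)f_0(y)=f_1(y)f_0(x)$ is a nontrivial linear condition on $f_1$. After a small perturbation of $f_1$, the ratios $f_1(x)/f_0(x)$ are therefore distinct. Along the segment from $f_0$ to $f_1$, the points of $g\sd h$ then change sign one at a time, and no other point changes sign. The first classifier on this path that is not contained in $T$ has exactly one point $x$ outside $T$. Its other errors for $A$ lie in $T$, and each is an error of $g$ or of $h$. So $x\in\cC_j(A)$.
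\end{proof}

\begin{fact}[\citealp{Kir03}]\label{fact:kir}
A finite labeled set in $\R^n$ that is not strictly linearly separable has an inseparable subset of at most $n+2$ points.
\end{fact}

Such a subset can be found in polynomial time by deleting points for as long as the set stays inseparable.

\begin{lemma}\label{lem:small}
If $e=\best(A)\le k$, one can deterministically compute a sufficient set $B(A)\subseteq\cC_{k+e}(A)$ with $|B(A)|\le|\cC_k(A)|+2(n+2)^{k+1}$. The time is $(n+2)^{O(k)}$ times a polynomial.
\end{lemma}

\begin{proof}
All labels and errors in this proof refer to $A$. Let $T=A\cup\cC_{k+e}(A)$. An optimal classifier $g$ is contained in $T$. If some $h\not\subseteq T$ had at most $k$ errors on $T$, Lemma~\ref{lem:walk} with $j=k+e$ would give a contradiction. So $\cC_{k+e}(A)$ is sufficient.

Build a search tree whose nodes are sets $F\subseteq T$, with root $\emptyset$. If $T\setminus F$ is separable, then $F$ is a leaf. Otherwise choose an inseparable $Q_F\subseteq T\setminus F$ with $|Q_F|\le n+2$. If also $|F|<k$, give $F$ the children $F\cup\{x\}$ for $x\in Q_F$. The union $Q$ of the sets $Q_F$ has at most $\sum_{i=0}^k(n+2)^{i+1}\le2(n+2)^{k+1}$ points. Define
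\[
B(A)=\cC_k(A)\cup(Q\setminus A),\qquad T'=A\cup B(A)\subseteq T .
\]

To prove sufficiency, let $h$ have error set $E$ on $T'$, with $|E|\le k$. Walk down from the root, keeping $F\subseteq E$. If $T\setminus F$ is inseparable, then $h$ errs on some $x\in Q_F\subseteq T'\setminus F$. Thus $|F|<k$, and $F\cup\{x\}\subseteq E$ is a child. The walk ends at some $F\subseteq E$ for which a classifier $g'$ is correct on $T\setminus F$. Since $\cC_{k+e}(A)$ is sufficient, $g'\subseteq T$. Hence $g'\sd A\subseteq F\subseteq E$, and so $g'\subseteq T'$. If $h\not\subseteq T'$, Lemma~\ref{lem:walk} applied to $T'$, $g'$ and $h$ gives a $k$-critical point outside $T'$. This is impossible, so $B(A)$ is sufficient.

The same search, run on $S$ to depth $j$, finds a classifier with at most $j$ errors if there is one. It decides whether $x\in\cC_j(A)$ if we relabel $x$ as positive and never delete it. Only $j\le2k$ is needed, which gives the time bound.
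\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $A$ be a report with $\best(A)\le k$, and let $B'=B(A')$ be a candidate. The labelings $A$ and $A'$ agree on $A'\cup B'$. So every $h$ that disagrees with $A$ on at most $k$ points of $A\cup B'$ is contained in $A'\cup B'$. In particular, $B'$ is sufficient for $A$.

Apply this to an optimal classifier $g$ for $A$. We find that $Y=A\setminus A'$ is contained in $A\setminus g$. Trent thus needs to try at most $2^k$ sets $A'$, which gives the running time. Also $\best(A')\le\err_{A'}(g)=\best(A)-|Y|$, and $\err_A(h)\le\err_{A'}(h)+|Y|$ for every $h$. Therefore
\[
B'\subseteq\cC_{k+\best(A')}(A')\setminus A\subseteq\cC_{k+\best(A)}(A).
\]
Since $B(A)$ is itself a candidate, taking $A=\Sp$ gives the inclusions and the size bound.

Suppose that $D\ne S$. Then $A$ and $\Sp$ agree on $D=A\cup B$. Sufficiency shows that every $h$ with $\err_{\Sp}(h)\le k$ is contained in $D$, which proves correctness. Moreover $A\subseteq\Sp$ and $B\cap\Sp=\emptyset$, so $B$ is also a candidate for $\Sp$. If $\best(\Sp)\le k$, the true report therefore costs at most $|B|$. This proves truthfulness.
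\end{proof}

The theorem also applies to kernel classifiers when the feature vectors are distinct and the Gram matrix is rational. Replace each point by its row of the Gram matrix, so that $n=m$. The additive bound is then vacuous, but the inclusions hold, and the time is polynomial for fixed $k$.

A single outlier already rules out an exactly minimal efficient protocol.

\begin{proposition}\label{prop:linearhard}
Let the dimension be part of the input, and let $\alpha$ be a constant. Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time direct protocol for linear classifiers is $(1,0)$-correct and has truthful cost at most $\alpha\cdot\OPT_{1,0}(\Sp)$ whenever $\best(\Sp)=1$.
\end{proposition}

\begin{proof}
Take a set cover instance on $\{1,\dots,n\}$ with optimum $\nu$. We may assume that its sets are distinct, nonempty and proper. Let $v_1,\dots,v_r$ be their indicator vectors. In $\R^{n+1}$, take as positive the unit vectors $(e_i,0)$ and $z=(\mathbf 1/r,1)$. Take as negative $o=(0,1)$, $y=(\mathbf 1,1)$ and all $(v_j,1)$. Rescale each vector to have coordinate sum $1$. This gives distinct points in an $n$-dimensional affine space, whose linear classifiers are the sign patterns of linear functionals $(w,b)$ on the original vectors. We may take these functionals to be nonzero on every vector.

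Since $z$ is a convex combination of $o$ and $y$, every classifier errs on one of these three. The functional $(\mathbf 1,-n-1)$ errs only on $z$, so $\best(\Sp)=1$.

A cover, together with $o$ and $y$, is sufficient. Indeed, suppose a classifier has at most one error on these points and $\Sp$. That error is in $\{o,y,z\}$, so all $w_i>0$ and the sets of the cover are labeled negative. Their average is at least $\mathbf 1/r$ in every coordinate, so $z$ is labeled negative. This is the one error. Hence $y$ is labeled negative, and so is every $(v_j,1)$. Thus $\OPT_{1,0}(\Sp)\le\nu+2$.

For small $\varepsilon>0$, the functional $(e_i+\varepsilon\mathbf 1,-\frac1{2r})$ accepts exactly $\Sp$, $y$ and the sets that contain $i$. These sets therefore form a $1$-block. By Lemma~\ref{lem:block}, a correct protocol discloses a cover. A cover of size at most $\alpha(\nu+2)\le3\alpha\nu$ is NP-hard to find, by Fact~\ref{fact:cover}.
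\end{proof}

\subsection{Unknown Error}
\label{sec:unknown}

If no error budget is available, one can ask for a recall guarantee of the kind studied by \citet{DHSV24}. For an integer $r\ge0$, say that a protocol has \emph{$(r,\delta)$-recall} if, for every $\Sp$ and every strategy of Alice, it withholds at most $\best(\Sp)+r$ positive points with probability at least $1-\delta$. Our sampling rule applies here too, provided that $\cH$ can be listed. Linear classifiers in any fixed dimension can be listed in polynomial time.

\begin{theorem}
If $\cH$ is given as a list, there is a truthful protocol with $(r,\delta)$-recall that runs in expected polynomial time. On every $\Sp$, its truthful cost is at most $\frac{\ln(1/\delta)}{1-\delta}$ times the cost of any protocol with $(r,\delta)$-recall.
\end{theorem}

\begin{proof}
Call $X\subseteq S\setminus A$ \emph{large} for $A$ if $|X|>\best(A\cup X)+r$. Redefine $V(A)$ as the least weight of a vector $p\in[0,1]^{S\setminus A}$ with $p(X)\ge1$ for all large $X$. Run Algorithm~\ref{alg:wpp} with an optimal $p$.

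A set $X$ is large exactly when $2|X\cap h|>\err_A(h)+r$ for some $h$. To separate the constraints, it suffices to test, for each $h$, the $\lfloor(\err_A(h)+r)/2\rfloor+1$ lightest points of $h\setminus A$, if there are that many. So $p$ can be computed in polynomial time.

The recall guarantee can fail only if $A\subseteq\Sp$ and $\Sp\setminus A$ is large for $A$. In that case \eqref{eq:caught} applies.

Clearly $V(A)\le|S\setminus A|$, and Lemma~\ref{lem:lie}(a) holds. If $Y$ is large for $A\cup X$, then $X\cup Y$ is large for $A$, so $p(Y)\ge1-p(X)$. When $p(X)<1$, dividing $p$ by $1-p(X)$ and capping at $1$ gives a feasible vector for $A\cup X$. So Lemma~\ref{lem:lie}(b) holds too, and the proof of Proposition~\ref{prop:truth} applies unchanged.

Finally, by the proof of Lemma~\ref{lem:block}, any protocol with $(r,\delta)$-recall meets each large set for $\Sp$ with probability at least $1-\delta$. Thus $p_x=\min\{1,\Pr[x\in D]/(1-\delta)\}$ is feasible, and that protocol costs at least $(1-\delta)V(\Sp)$. Ours costs at most $\ln(1/\delta)V(\Sp)$ by \eqref{eq:withheld}.
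\end{proof}

\section{Discussion and Open Questions}

Disclosure can be kept near the optimum of each instance, efficiently and truthfully, without linearity or realizability. Exact minimality is lost, and Theorem~\ref{thm:hard} and Proposition~\ref{prop:linearhard} show that efficient protocols cannot avoid this under standard assumptions.

Our notion of truthfulness counts negative points only. Alice may be able to withhold, at no cost, a positive point that every good classifier rejects. Our protocols also answer any detected error with full disclosure. It is open whether the same instance-wise bounds can be combined with a penalty that grows gradually with the number of honest mistakes. Two further questions are whether exact truthfulness survives when the learning oracle is only approximate, and how far the additive term in Theorem~\ref{thm:linear} can be reduced.

\begin{thebibliography}{99}

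\bibitem[Aaronson(2008)]{Aar08}
Aaronson, S. (2008). Quantum certificate complexity. \emph{Journal of Computer and System Sciences}, 74(3):313--322.

\bibitem[Bertsimas and Sim(2003)]{BS03}
Bertsimas, D. and Sim, M. (2003). Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98:49--71.

\bibitem[Bhandari and Shan(2025)]{BS25}
Bhandari, S. and Shan, L. (2025). Verifying classification with limited disclosure. arXiv:2502.16352.

\bibitem[Dinur and Steurer(2014)]{DS14}
Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition. In \emph{Proc.\ of STOC}.

\bibitem[Dong et~al.(2022)]{DHV22}
Dong, J., Hartline, J., and Vijayaraghavan, A. (2022). Classification protocols with minimal disclosure. arXiv:2209.02690.

\bibitem[Dong et~al.(2024)]{DHSV24}
Dong, J., Hartline, J., Shan, L., and Vijayaraghavan, A. (2024). Error-tolerant e-discovery protocols. arXiv:2401.17952.

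\bibitem[Dughmi and Pour(2026)]{DP26}
Dughmi, S. and Pour, A.~F. (2026). Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886.

\bibitem[Gilmer et~al.(2016)]{GSS16}
Gilmer, J., Saks, M., and Srinivasan, S. (2016). Composition limits and separating examples for some Boolean function complexity measures. \emph{Combinatorica}, 36(3):265--311.

\bibitem[Gr\"otschel et~al.(1988)]{GLS88}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Kirchberger(1903)]{Kir03}
Kirchberger, P. (1903). \"Uber Tchebychefsche Ann\"aherungsmethoden. \emph{Mathematische Annalen}, 57:509--540.

\bibitem[Lavi and Swamy(2011)]{LS11}
Lavi, R. and Swamy, C. (2011). Truthful and near-optimal mechanism design via linear programming. \emph{Journal of the ACM}, 58(6).

\bibitem[Matou\v{s}ek(1995)]{Mat95}
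Matou\v{s}ek, J. (1995). On geometric optimization with few violated constraints. \emph{Discrete \& Computational Geometry}, 14:365--384.

\bibitem[Sabato et~al.(2013)]{SSS13}
Sabato, S., Sarwate, A.~D., and Srebro, N. (2013). Auditing: Active learning with outcome-dependent query costs. arXiv:1306.2347.

\bibitem[Tal(2013)]{Tal13}
Tal, A. (2013). Properties and applications of Boolean function composition. In \emph{Proc.\ of ITCS}.

\end{thebibliography}
\end{document}
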